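\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Dual Attainment in Optimal Transportation of Vector Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
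\maketitle

\begin{abstract}
The Kantorovich duality extends to measures with values in a Banach space, but the dual problem may then have no solution. Gover and Wolansky asked when a solution exists. For a source measure with a continuous normalized density, we determine all the target measures for which every bounded lower semicontinuous cost has a bounded dual solution. This property is equivalent to a uniform bound on the solutions, to an error bound for transport plans in total variation, and to an explicit geometric condition involving finitely many cells and polytopes.

On a connected space, and for a target that is not a point mass, the condition says that the measures are finite-dimensional and that some plan dominates a multiple of the product measure. If in addition the density charges no hyperplane, there is a dichotomy: either every continuous cost has a dual solution, or the costs that have one form a meagre set. In infinite dimensions only the second case occurs.
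\end{abstract}

\section*{Conventions}
\begin{itemize}
\item $a_+=\max\{a,0\}$, $a_-=(-a)_+$, and $\chi_A$ is the indicator of $A$. The symbol $\|\cdot\|$ stands for the supremum norm of a function and for the total variation of a scalar or vector measure.
\item For a functional $\theta$ and a vector-valued function $\eta$, we write $\theta\eta$ for the function $x\mapsto\ip{\theta}{\eta(x)}$.
\item $\conv$, $\cone$ and $\ri$ denote convex hull, generated convex cone and relative interior. A polytope is the convex hull of a finite set. Basic facts on finite-dimensional convex sets are used as in \cite{Roc}.
\item For a measure $\pi$ on $X\times Y$, $\pi_y$ is the conditional law of $x$ given $y$.
\item The minimax theorem is Sion's \cite{Sion}. Measurable selections are given by the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}.
\end{itemize}

\section{Introduction}

\subsection{The scalar problem}
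Let $m,n$ be probability measures on compact metric spaces $X,Y$, and let $c$ be bounded and lower semicontinuous on $X\times Y$. By the Kantorovich duality, the least value of $\int c\dd\pi$ over the couplings of $m$ and $n$ equals the supremum of $\int\Psi\dd m+\int\varphi\dd n$ under the constraint $\Psi(x)+\varphi(y)\le c(x,y)$. The theorem has a second half: this supremum is attained, whatever $m$, $n$ and $c$ are \cite[Theorem 5.10]{Vil}. In a market interpretation, the maximizers are equilibrium prices.

\subsection{The problem for vector measures}
When several goods have to travel together, the marginals become vector measures $\mu=\eta\,m$ and $\nu=\zeta\,n$, whose densities take values in a Banach space $S$. A transport plan is now a coupling of $m$ and $n$ such that $\int\eta\dd\pi_y=\zeta(y)$ for almost every $y$. Let $\Pi$ be the set of plans. Gover proved an abstract duality theorem in \cite{Gov} and derived from it the following, which we state in the setting of Section~\ref{sec:set}.

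\begin{thm}[Generalized Kantorovich duality, {\cite[Section 3.2]{Gov}}]\label{thm:gover}
For every $c\in C(X\times Y)$,
\[
\min_{\pi\in\Pi}\int c\dd\pi=\sup\Big\{\int\Psi\dd m+\int\ip{\varphi}{\zeta}\dd n\Big\},
\]
where the supremum is over $\Psi\in C(X)$ and $\varphi\in C(Y,S^*)$ with $\Psi(x)+\ip{\varphi(y)}{\eta(x)}\le c(x,y)$ for all $x,y$.
\end{thm}

The second half of the scalar theorem is missing here, and it can fail already when $S=\R^2$ and $Y$ has two points \cite[Section 3.6]{Gov}. Gover and Wolansky \cite[Section 5]{GW} posed the problem of finding the conditions under which a maximizer exists, for Banach-valued measures or even for finite-dimensional ones. The results closest to this problem \cite{CMS,Gov,Wol} give sufficient conditions in finite dimensions.

\subsection{Results}
We determine exactly for which pairs $\mu,\nu$ the second half of the duality theorem holds, with bounded potentials, for all costs at once.
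\begin{itemize}
\item Theorem~\ref{thm:main} gives a necessary and sufficient geometric condition, which we call \emph{regular domination}. It applies in any Banach space and requires no irreducibility. It also shows that existence of solutions for all costs forces a uniform estimate $\|\varphi\|\le C\|c\|$.
\item For connected $X$ and $n$ not a point mass, the condition reduces to $\dim S<\infty$ together with the existence of a plan $\pi\ge\varepsilon\,m\otimes n$ (Theorem~\ref{thm:conn}).
\item If moreover $\eta$ charges no hyperplane and the condition fails, then a generic continuous cost has no solution (Theorem~\ref{thm:dich}).
\end{itemize}
Our potentials $\varphi$ are bounded and measurable. Continuity of $\varphi$ cannot be required in the existence statements (Example~\ref{ex:jump}), and the non-existence statements cover continuous potentials in particular.

\subsection{Outline of the work}
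Section 2 states and proves the attainment theorem and compares it with earlier results. Section 3 treats connected spaces. Section 4 contains applications, and examples showing that the conditions cannot be simplified in the obvious ways.

\section{The attainment theorem}

\subsection{Settings and notations}\label{sec:set}
The following assumptions hold throughout.
\begin{itemize}
\item $X,Y$ are compact metric spaces with probability measures $m,n$, and $\supp m=X$.
\item $S$ is a Banach space and $\eta:X\to S$ is norm-continuous. We take $S$ to be the closed span of $\eta(X)$, so $S$ is separable. The map $\theta\mapsto\theta\eta$ from $S^*$ to $C(X)$ is then injective, and it is compact by the Arzel\`a--Ascoli theorem.
\item $\zeta:Y\to S$ is Borel and Bochner integrable, $\mu=\eta\,m$ and $\nu=\zeta\,n$.
\item There is $e\in S^*$ with $e\eta\equiv1$ and $e\zeta\equiv1$. This is the normalization of \cite[Section 3.4]{Gov}. For a finite family of non-negative measures it amounts to taking densities with respect to their sum.
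\item $\G$ is the set of probability measures on $X\times Y$ with first marginal $m$. For $\gamma\in\G$ put
\[
\nu_\gamma(B)=\int_{X\times B}\eta\dd\gamma,\qquad \err(\gamma)=\|\nu_\gamma-\nu\|.
\]
Then $\Pi=\{\gamma\in\G:\err(\gamma)=0\}$, which is convex and weak* compact. We assume that $\Pi\neq\emptyset$, written $\mu\succ\nu$.
\end{itemize}

A \emph{cost} is a bounded lower semicontinuous function $c$ on $X\times Y$, and $P(c)=\min_{\pi\in\Pi}\int c\dd\pi$. A \emph{pair} $(\Psi,\varphi)$ consists of a bounded Borel function $\Psi:X\to\R$ and a bounded weak* Borel map $\varphi:Y\to S^*$. Its value and its slack are
\[
J(\Psi,\varphi)=\int\Psi\dd m+\int\ip{\varphi}{\zeta}\dd n,\qquad s(x,y)=c(x,y)-\Psi(x)-\ip{\varphi(y)}{\eta(x)}.
\]
The pair is \emph{admissible} if $s\ge0$ everywhere. It is a \emph{solution} for $c$ if, in addition, $J(\Psi,\varphi)=P(c)$. Note that $J(\Psi,\varphi)=\int(c-s)\dd\pi$ for all $\pi\in\Pi$, and that a solution satisfies
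\begin{equation}\label{eq:weak}
P(c)-\int c\dd\gamma\le\|\varphi\|\err(\gamma)\qquad\forall\gamma\in\G.
\end{equation}

\begin{defn}\label{def:poly}
Let $D\subset X$ be compact and non-empty, with $\dim\spn\eta(D)<\infty$, and let $\K=\cone\eta(D)$. For $z\in\K$, let $F(z)$ be the face of $\K$ that has $z$ in its relative interior. A non-zero face $F$ is \emph{open} if
\[
D_F=\{x\in D:\eta(x)\in F\}
\]
is open in $D$. A polytope $\Sigma\subset\conv\eta(D)$ is \emph{regular for $D$} if $F(z)$ is open for every $z\in\Sigma$.
\end{defn}

Every polytope in $\ri\conv\eta(D)$ is regular, and for connected $D$ there are no others.

\begin{defn}\label{def:reg}
We say that $\mu$ \emph{regularly dominates} $\nu$ if there are a Borel partition $Y_1,\dots,Y_N$ of $Y$ into sets of positive measure and $\theta_1,\dots,\theta_N\in S^*$ such that the cells
\[
D_i=\{x\in X:\ \theta_i\eta(x)=\max_j\theta_j\eta(x)\}
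\]
have the properties below. An index $i$ is called \emph{thin} if $n|_{Y_i}$ is concentrated at one point, and \emph{thick} otherwise.
\begin{itemize}
\item[(R1)] Each $D_i$ is open, and some $\pi\in\Pi$ has $\supp\pi_y=D_i$ for all $i$ and almost all $y\in Y_i$.
\item[(R2)] $\dim\spn\eta(D_i\cap D_j)<\infty$ for $i\ne j$.
\item[(R3)] If $i$ is thick, then $\dim\spn\eta(D_i)<\infty$, and a finite union of polytopes that are regular for $D_i$ contains $\zeta(y)$ for almost all $y\in Y_i$.
\end{itemize}
\end{defn}

In the scalar case $\eta\equiv1$, these properties hold with $N=1$ and $\pi=m\otimes n$.

\subsection{Statement of the theorem}

\begin{thm}[Attainment theorem]\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item Every cost has a solution.
\item There is $C$ such that every continuous cost $c$ has a solution with $\Psi\in C(X)$ and $\|\varphi\|\le C\|c\|$.
\item There is $C$ such that $\min_{\pi\in\Pi}\|\pi-\gamma\|\le C\err(\gamma)$ for every $\gamma\in\G$.
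\item $\mu$ regularly dominates $\nu$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:finiteY}
The proof of $1\Rightarrow4$ uses only costs that are continuous in $x$. So for finite $Y$ the four statements are also equivalent to the existence of a solution for every continuous cost.
\end{rem}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:slack}
Let $(\Psi,\varphi)$ be a solution for $c$, and suppose the functions $c(\cdot,y)$ are equicontinuous. Then $\Psi$ can be replaced by a continuous function of norm at most $\|c\|+\|\varphi\|\|\eta\|$. After this replacement, for each optimal plan $\pi$, the slack $s(\cdot,y)$ vanishes on $\supp\pi_y$ for almost all $y$.
\end{lem}
\begin{proof}
The function $\inf_y[c(\cdot,y)-\varphi(y)\eta]$ is continuous, is at least $\Psi$, and forms an admissible pair with $\varphi$. The new slack is non-negative, continuous in $x$, and has $\int s\dd\pi=0$.
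\end{proof}

We make this replacement whenever the lemma applies.

\begin{lem}\label{lem:comp}
Let $(\Psi_k,\varphi_k)$ be admissible for a cost $c$, with $\|\Psi_k\|,\|\varphi_k\|\le R$ and $J(\Psi_k,\varphi_k)\to P(c)$. Then $c$ has a solution with $\|\varphi\|\le\max\{R,(R+\|c\|)\|e\|\}$.
\end{lem}
\begin{proof}
The functions $\Psi_k(x)$ and $\ip{\varphi_k(y)}{\eta(x)}$ are bounded in $L^2(m)$ and $L^2(m\otimes n)$. Pass to convex combinations of tails of the sequence, and then to a subsequence. We may then assume that $\Psi_k$ converges almost everywhere, and that $\varphi_k(y)\eta$ converges in $L^2(m)$ for $y$ outside a Borel null set $Y_0$.

For such $y$, any two weak* cluster points of $\varphi_k(y)$ agree at $\eta(x)$ for almost all $x$, hence for all $x$. So $\varphi_k(y)$ has a weak* limit $\varphi(y)$. Put $\Psi=\liminf\Psi_k$, and $\varphi=-(R+\|c\|)e$ on $Y_0$. This pair is admissible, and its value is $P(c)$ by dominated convergence.
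\end{proof}

\begin{lem}\label{lem:res}
Let $\pi\in\Pi$ have $\supp\pi_y=D$ for all $y$ in a set $B$ of positive measure, where $V=\spn\eta(D)$ is finite-dimensional. Then there are $Q\subset B$ with $n(Q)>0$, a measure $\beta$ with support $D$, and $\pi'\in\Pi$ such that $\pi'_y=\pi_y$ for $y\notin Q$, while $\pi'_y\ge\beta$ and $\supp\pi'_y=D$ for $y\in Q$.
\end{lem}
\begin{proof}
For $y\in B$ the operator $G_y:V^*\to V$, $G_y\theta=\int(\theta\eta)\,\eta\dd\pi_y$, is invertible. Choose $Q$ of positive measure on which $G_y^{-1}$ is bounded, and shrink it until $\zeta$ is so close to some $z\in V$ on $Q$ that $h_y=\ip{G_y^{-1}(z-\zeta(y))}{\eta}$ satisfies $|h_y|\le\frac12$ on $D$.

The measure $\alpha_y=\frac12(1+h_y)\pi_y$ lies between $\frac14\pi_y$ and $\frac34\pi_y$, and $\int\eta\dd\alpha_y=z/2$. Let $\beta$ be the average of $\alpha_y$ over $Q$, and put $\pi'_y=\pi_y-\alpha_y+\beta$ on $Q$. This preserves the first marginal and each $\int\eta\dd\pi_y$.
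\end{proof}

The remaining lemmas describe the problem faced by a single point of $Y$. In them, $D$ is a compact metric space, $V$ is a finite-dimensional Euclidean space, $\eta:D\to V$ is continuous and spans $V$, $e\eta\equiv1$, and $\beta$ is a finite measure with support $D$. We use the notation of Definition~\ref{def:poly}. The first lemma is a one-sided form of Ehrling's inequality.

\begin{lem}\label{lem:ehr}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\max_D(\theta\eta)_+\le\varepsilon|\theta|+C_\varepsilon\int(\theta\eta)_+\dd\beta$ for all $\theta\in V^*$.
\end{lem}
\begin{proof}
Otherwise there are unit vectors $\theta_k$ violating the inequality with $C_\varepsilon=k$. A cluster point $\theta$ has $\max\theta\eta\ge\varepsilon$ and $\int(\theta\eta)_+\dd\beta=0$. This is impossible, since $\supp\beta=D$.
\end{proof}

\begin{lem}\label{lem:poly}
For every regular polytope $\Sigma$ there is $H$ such that, for all $z\in\Sigma$ and $w\in C(D)$, the supremum of $\ip{\theta}{z}$ subject to $\theta\eta\le w$ is attained at some $\theta$ with $|\theta|\le H\|w\|$.
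\end{lem}
\begin{proof}
We may assume $\|w\|=1$. Call $\theta$ feasible if $\theta\eta\le w$. Fix $u\in\K$ such that $F=F(u)$ is open. We first show:
\begin{quote}
If $\theta$ is feasible and $\ip{\theta}{u}\ge-a$, where $a\ge0$, then some feasible $\theta'$ with $|\theta'|\le C_u(1+a)$ agrees with $\theta$ on $\spn F$.
\end{quote}
The functional $e-\theta$ is non-negative on $\K$ and at most $\ip{e}{u}+a$ at $u\in\ri F$. This bounds the norm of $\theta|_{\spn F}$. Let $\tilde\theta$ be an extension of $\theta|_{\spn F}$ with the same norm. The set $\conv\eta(D\setminus D_F)$ is compact because $F$ is open, and it misses $\spn F$ because $F$ is a face. So there is $\xi$ that vanishes on $F$ and has $\xi\eta\ge1$ outside $D_F$. Take $\theta'=\tilde\theta-(1+|\tilde\theta|\|\eta\|)\xi$.

Next suppose that $z'\in F$ has a maximizer $\theta_0$, and let $z=z'+tu$ with $t>0$. If $\theta$ is feasible and $\ip{\theta}{z}\ge\ip{\theta_0}{z}$, then $\ip{\theta}{z'}\le\ip{\theta_0}{z'}$ gives $\ip{\theta}{u}\ge\ip{\theta_0}{u}$. By the statement above and compactness, $z$ has a maximizer of norm at most $C_u(1+|\theta_0||u|)$. This bound does not depend on $t$.

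Finally, write $z\in\Sigma$ as $\sum_{j=1}^la_jv_j$, numbering the vertices so that $a_1\ge\dots\ge a_l\ge a_{l+1}=0$. Then
\[
z=\sum_j(a_j-a_{j+1})u_j,\qquad u_j=v_1+\dots+v_j.
\]
Each $F(u_j)$ is open, since $u_j/j\in\Sigma$, and it contains $u_1,\dots,u_{j-1}$. Start from $z'=0$, which has the maximizer $-e$, and add the terms one at a time. Only finitely many vectors $u_j$ can occur, so the resulting bound is uniform.
\end{proof}

For the converse we must take into account that only a limited amount of mass is available to each point of $Y$.

\begin{defn}
Let $z\in V$, let $\kappa$ be a finite measure on $D$, and let $w\in C(D)$. A \emph{multiplier} for $(z,\kappa,w)$ is $\theta\in V^*$ for which there is an \emph{associated measure} $q$, meaning that
\[
0\le q\le\kappa,\qquad\int\eta\dd q=z,\qquad q=\kappa\text{ on }\{\theta\eta>w\},\qquad q=0\text{ on }\{\theta\eta<w\}.
\]
We call $(z,\kappa)$ \emph{$R$-tame} if every $w$ with $\|w\|\le1$ has a multiplier with $|\theta|\le R$.
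\end{defn}

\begin{lem}\label{lem:mult}
Let $p$ be a probability measure with support $D$. Let $z=\int\eta\dd p$, $\kappa=p+M\beta$ with $M\ge1$, and $\|w\|\le1$. The multipliers for $(z,\kappa,w)$ are exactly the maximizers of
\[
\ell(\theta)=\ip{\theta}{z}-\int(\theta\eta-w)_+\dd\kappa,
\]
and there is a unique multiplier $\theta$ of least norm. If $q$ is associated with it, then:
\begin{enumerate}
\item $\int(\theta\eta)_+\dd\beta\le2+\beta(D)$.
\item If $\theta'\eta\le\max\{w,\theta\eta\}$ on $D$, with equality $q$-almost everywhere, then $|\theta'|\ge|\theta|$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\ell$ is concave, and the definition of a multiplier says that $0$ is a supergradient of $\ell$ at $\theta$. Also
\[
\ell(\theta)\le\kappa(D)-\int(\theta\eta)_-\dd p-M\int(\theta\eta)_+\dd\beta .
\]
The right side tends to $-\infty$ as $|\theta|\to\infty$, because $p$ and $\beta$ have full support. So the maximizers form a non-empty compact convex set.

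At a multiplier, $\ell(\theta)=\int w\dd q\ge-1$. Together with $\ip{\theta}{z}\le1+\int(\theta\eta-w)_+\dd p$, this gives $M\int(\theta\eta-w)_+\dd\beta\le2$, which implies part 1. In part 2, the set $\{\theta'\eta<w\}$ is $q$-null and $\{\theta'\eta>w\}\subset\{\theta\eta>w\}$. Hence $\theta'$ is a multiplier too.
\end{proof}

A \emph{flag cone} is a set $\cone(W_1\cup\dots\cup W_l)$, where $F_1\subset\dots\subset F_l$ are open faces and each $W_j$ is a finite subset of $\ri F_j$. Each of its non-zero points lies in some $\ri F_j$. Its section by $\{e=1\}$ is therefore a regular polytope. For the sake of the induction, the next lemma assumes only $e\eta>0$ instead of $e\eta\equiv1$.

\begin{lem}\label{lem:flag}
Let $(z_k,\kappa_k)$ be $R$-tame, with $\ip{e}{z_k}=1$, $\kappa_k\ge M_k\beta$ and $M_k\to\infty$. Then some flag cone contains $z_k$ for infinitely many $k$.
\end{lem}
\begin{proof}
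We use induction on $\dim V$ and pass to subsequences freely. Assume $z_k\to z\in\K\setminus\{0\}$, and put $F=F(z)$. Measures $q_k\ge0$ with $\int\eta\dd q_k=z_k$ have bounded mass. Consequently,
\begin{equation}\label{eq:sat}
\text{no non-empty open set $U$ satisfies $q_k|_U=\kappa_k|_U$ for infinitely many $k$.}
\end{equation}

\emph{The face $F$ is open.} Let $w=-\dist(\eta,\spn F)^{1/2}$. By tameness and scaling, $w$ has bounded multipliers $\theta_k$, with associated measures $q_k$. Assume $\theta_k\to\theta$. By \eqref{eq:sat}, $\theta\eta\le w\le0$.

Every weak* limit $q$ of the $q_k$ has $\int\eta\dd q=z$, so it is carried by $D_F$, where $w=0$. Hence $\ip{\theta_k}{z_k}\ge\int w\dd q_k\to0$, and $\ip{\theta}{z}\ge0$. Since $\theta\le0$ on $F$ and $z\in\ri F$, it follows that $\theta$ vanishes on $F$. Therefore
\[
\dist(\eta,\spn F)^{1/2}\le-\theta\eta\le|\theta|\dist(\eta,\spn F).
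\]
So on $D'=D\setminus D_F$ the distance is bounded away from zero. Thus $F$ is open, and $e'=-\theta$ vanishes on $F$ and is positive on the compact set $\eta(D')$.

Fix a finite set $W_0\subset\ri F$ whose cone is a neighbourhood of $z$ in $\spn F$. If infinitely many $z_k$ lie in $\spn F$, we are done. This includes the case $\dim V=1$. Otherwise we may assume $t_k=\ip{e'}{z_k}>0$, and $t_k\to0$.

\emph{Passing to the quotient.} Let $[\cdot]:V\to V/\spn F$ be the quotient map, and consider the data $D',[\eta],e',\beta|_{D'}$. We claim that $([z_k]/t_k,\ \kappa_k|_{D'}/t_k)$ is $R$-tame for large $k$.

Given $w\in C(D')$ with $\|w\|\le1$, extend it by zero to $D$. Take a multiplier of norm at most $R$ for $(z_k,\kappa_k,w)$, with associated measure $q$. If this multiplier vanishes on $F$, it is a multiplier for the quotient data, with associated measure $q|_{D'}/t_k$.

So suppose that for infinitely many $k$, some such $w$ has a multiplier that does not vanish on $F$. Let $\psi_k$ be its restriction to $\spn F$, scaled to norm one, and let $q_k$ be the associated measure. Assume $\psi_k\to\psi$. Since $D_F$ is open, \eqref{eq:sat} gives $\psi\eta\le0$ on $D_F$. On the other hand, $\int_{D_F}\psi_k\eta\dd q_k\ge0$. Also $q_k(D')=O(t_k)$, so $\int_{D_F}\eta\dd q_k\to z$. Thus $\ip{\psi}{z}\ge0$, which forces $\psi=0$. This contradiction proves the claim.

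\emph{Lifting.} By induction, infinitely many $[z_k]/t_k$ lie in a flag cone of the quotient, given by faces $F'_1\subset\dots\subset F'_l$ and finite sets $W'_j\subset\ri F'_j$. The sets $F_j=\{v\in\K:[v]\in F'_j\}$ are open faces of $\K$ containing $F$, and $[\ri F_j]=\ri F'_j$. Lift $W_j'$ to $W_j\subset\ri F_j$.

The coefficients of $[z_k]/t_k$ in the flag cone are bounded, because $e'$ equals $1$ at this point and is positive on each $W_j'$. Hence $z_k=t_kv_k+r_k$, with $v_k$ bounded in $\cone(W_1\cup\dots\cup W_l)$ and $r_k\in\spn F$. Since $r_k\to z$, eventually $r_k\in\cone W_0$. So $\cone(W_0\cup\dots\cup W_l)$ is the required flag cone.
\end{proof}

\begin{cor}\label{cor:cover}
There are sets $\Sigma_1\subset\Sigma_2\subset\cdots$, each a finite union of regular polytopes, which together cover $\ri\conv\eta(D)$ and have the following property. For every $R$ there is $k\ge1$ such that, if $(z,\kappa)$ is $R$-tame, $\ip{e}{z}=1$ and $\kappa\ge k\beta$, then $z\in\Sigma_k$.
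\end{cor}
\begin{proof}
The space $D$ has countably many subsets that are both open and closed, and $F=\cone\eta(D_F)$. So there are countably many open faces. Fix a countable dense subset of the relative interior of each. Every flag cone is contained in one whose generators belong to these subsets. Enumerate the latter, and let $\Sigma_k$ be the section by $\{e=1\}$ of the union of the first $k$ of them. These sets cover $\ri\conv\eta(D)$, since $\K$ is itself an open face.

If the property failed for some $R$, there would be $R$-tame $(z_k,\kappa_k)$ with $\ip{e}{z_k}=1$, $\kappa_k\ge k\beta$ and $z_k\notin\Sigma_k$. This contradicts Lemma~\ref{lem:flag}.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of $2\Rightarrow1$]
Given a cost $c$, take continuous $c_k\uparrow c$ with $\|c_k\|\le\|c\|$. Then $P(c_k)\uparrow P(c)$ by compactness of $\Pi$. The solutions for $c_k$ are uniformly bounded and admissible for $c$, so Lemma~\ref{lem:comp} applies.
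\end{proof}

\begin{proof}[Proof of $2\Leftrightarrow3$]
Assume 2. By the minimax theorem and \eqref{eq:weak},
\[
\min_{\pi\in\Pi}\|\pi-\gamma\|=\sup_{c\in C(X\times Y),\ \|c\|\le1}\Big(P(c)-\int c\dd\gamma\Big)\le C\err(\gamma).
\]
Assume 3, and let $c$ be continuous. For $\varphi\in C(Y,S^*)$ put $\Psi_\varphi=\min_y[c(\cdot,y)-\varphi(y)\eta]$. Then
\[
J(\Psi_\varphi,\varphi)=\min_{\gamma\in\G}\Big(\int c\dd\gamma+\int\varphi\dd(\nu-\nu_\gamma)\Big).
\]
By the minimax theorem, the supremum of this over $\|\varphi\|\le C\|c\|$ equals $\min_{\gamma}(\int c\dd\gamma+C\|c\|\err(\gamma))$, which is at least $P(c)$ by 3. Lemmas~\ref{lem:comp} and~\ref{lem:slack} give 2.
\end{proof}

\begin{proof}[Proof of $4\Rightarrow2$]
Let $c$ be continuous with $\|c\|=1$, and let $\pi$ be the plan in (R1). We may assume that $\pi_y\ge\beta_i$ for $y\in Q_i$, where $Q_i\subset Y_i$ has positive measure and $\supp\beta_i=D_i$. This is trivial for thin $i$ and follows from Lemma~\ref{lem:res} for thick $i$. Set aside a null set $Y_0$, so that thin $Y_i$ are single points and the inclusion in (R3) holds for all $y\in Y_i$ when $i$ is thick. Put $\Gamma=\bigcup_iD_i\times Y_i$. The constants below depend only on these data.

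By Theorem~\ref{thm:gover}, there are continuous admissible pairs whose value is arbitrarily close to $P(c)$. Take one with $J(\Psi,\varphi)\ge P(c)-1$. We turn it into an admissible pair bounded by a constant, without decreasing its value. Lemmas~\ref{lem:comp} and~\ref{lem:slack} then give 2. In the first two steps we maintain $s\ge0$ only on $\Gamma$.

\emph{Step 1: one point in each cell.} Since $\int s\dd\pi\le3$, there are $y_i\in Q_i$ such that $s_i=s(\cdot,y_i)$ has $\int s_i\dd\beta_i\le C$. With $\varphi_i=\varphi(y_i)$ we have
\begin{equation}\label{eq:anchor}
-1-s_i\le\Psi+\varphi_i\eta\le1\quad\text{on }D_i .
\end{equation}
Let $i\neq j$. On the open set $D_i\cap D_j$, the function $u=(\varphi_j-\varphi_i)\eta$ satisfies $-2-s_j\le u\le2+s_i$, so
\[
\int_{D_i\cap D_j}u_+\dd\beta_i+\int_{D_i\cap D_j}u_-\dd\beta_j\le C.
\]
By (R2), $u$ belongs to a fixed finite-dimensional space of continuous functions on $D_i\cap D_j$. On that space the left side is continuous, positively homogeneous, and positive for $u\ne0$. Hence $|u|\le C$ on $D_i\cap D_j$.

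The linear map that sends $(\varphi_i)_i$ to the family of all these functions $u$ has finite rank, so it has a bounded right inverse on its range. Thus $\varphi_i=\varphi_i'+\xi_i$, where $\|\varphi'_i\|\le C$ and $\xi_i\eta=\xi_j\eta$ on $D_i\cap D_j$. Subtract $\xi_i$ from $\varphi$ on $Y_i$, and add $\xi_i\eta$ to $\Psi$ on $D_i$. This leaves the slack on $\Gamma$ unchanged, and hence also the value. By \eqref{eq:anchor}, the new pair satisfies
\begin{equation}\label{eq:inv}
\Psi\in C(X),\qquad\Psi\le C,\qquad\int\Psi_-\dd\beta_i\le C\ \text{ for all }i,\qquad\|\varphi(y_i)\|\le C\ \text{ for thin }i.
\end{equation}

\emph{Step 2: halving the norm.} For thick $i$ and $y\in Y_i$ we have $\varphi(y)\eta\le1+\Psi_-$ on $D_i$. So $\int(\varphi(y)\eta)_+\dd\beta_i$ is bounded by a constant. By Lemma~\ref{lem:ehr} and \eqref{eq:inv}, for every $\varepsilon>0$ there is $C_\varepsilon\ge C$ such that
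\[
\ip{\varphi(y)}{\eta(x)}\le\varepsilon\|\varphi\|+C_\varepsilon\quad\text{on }\Gamma .
\]
We may therefore raise $\Psi$ to $\Psi'=\max\{\Psi,\,-1-\varepsilon\|\varphi\|-C_\varepsilon\}$ and keep $s\ge0$ on $\Gamma$.

For thick $i$ and $y\in Y_i$, let $\varphi'(y)$ be the maximizer of least norm in Lemma~\ref{lem:poly}, for $D=D_i$, $z=\zeta(y)$ and $w=c(\cdot,y)-\Psi'$. It depends on $y$ in a Borel way, and we extend it to $S$ through a fixed projection onto $\spn\eta(D_i)$. For thin $i$, keep $\varphi'=\varphi$.

The pair $(\Psi',\varphi')$ has $s\ge0$ on $\Gamma$, has value at least $J(\Psi,\varphi)$, and satisfies \eqref{eq:inv} with the same constant. By (R3), there is $H\ge1$ independent of $\varepsilon$ with
\[
\|\Psi'\|\le1+\varepsilon\|\varphi\|+C_\varepsilon,\qquad\|\varphi'\|\le H(2+\varepsilon\|\varphi\|+C_\varepsilon).
\]
Take $\varepsilon=1/(2H)$, so that $\|\varphi'\|\le\frac12\|\varphi\|+C'$. After finitely many repetitions of this step, both functions are bounded by a constant.

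\emph{Step 3: the constraint outside $\Gamma$.} Let $f=\max_j\theta_j\eta$. The function $f-\theta_i\eta$ vanishes on $D_i$, and it is bounded below by a positive constant on the compact set $X\setminus D_i$. Subtract $\lambda f$ from $\Psi$ and add $\lambda\theta_i$ to $\varphi$ on $Y_i$. The value is unchanged, and for a large constant $\lambda$ we get $s\ge0$ for all $y\notin Y_0$. On $Y_0$ put $\varphi=-(1+\|\Psi\|)e$.
\end{proof}

\begin{proof}[Proof of $1\Rightarrow4$]
Following De March and Touzi \cite{DMT}, we begin with a plan whose conditional supports are maximal. For each $U$ in a countable base of $X$, the quantity $n\{y:\pi_y(U)>0\}$ has a maximizer in $\Pi$, namely a countable convex combination of a maximizing sequence. Let $\pi^0$ be a convex combination of these maximizers with positive weights, and let $D(y)=\supp\pi^0_y$. Then
\begin{equation}\label{eq:max}
\text{every $\pi\in\Pi$ satisfies $\supp\pi_y\subset D(y)$ for almost all $y$.}
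\end{equation}

\emph{Step 1: the cells.} Consider the costs $c=-w(x)\chi_B(y)$, where $B$ is compact, $w\in C(X,[0,1])$, and $w=0$ on $D(y)$ for almost all $y\in B$. By \eqref{eq:max}, every plan has zero cost.

These costs have solutions with a common bound $\|\varphi\|\le R$. Otherwise take such costs $c_j$ that have no solution with $\|\varphi\|\le4^j$. If $(\Psi,\varphi)$ is a solution for $c=\sum_j2^{-j}c_j$, then $2^j(\Psi,\varphi)$ is a solution for $c_j$, because $2^jc\le c_j$ and $P(c)=P(c_j)=0$. For large $j$ this is a contradiction.

Let $(\Psi,\varphi)$ be a solution for one of these costs, or for a finite sum of them, and put $f=\sup_y\varphi(y)\eta$. Since $c\le0$, we have $\Psi\le-f$. The pair $(-f,\varphi)$ is admissible for the zero cost, so $J(-f,\varphi)\le0=J(\Psi,\varphi)$. Thus $\Psi=-f$, and by Lemma~\ref{lem:slack}, for almost all $y$,
\begin{equation}\label{eq:gap}
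f-\varphi(y)\eta\ge-c(\cdot,y)\ \text{ on }X,\qquad f-\varphi(y)\eta=0\ \text{ on }D(y).
\end{equation}

Take a countable family of functions $w\in C(X,[0,1])$ such that, for every closed $D$ and $x\notin D$, one of them vanishes on $D$ and equals $1$ at $x$. For each $w$, exhaust $\{y:\int w\dd\pi^0_y=0\}$, up to a null set, by countably many compact sets $B$. The function $f-\varphi(y)\eta$ is $2R$-Lipschitz in the variable $\eta(x)$. So \eqref{eq:gap} shows that, for almost all $y$,
\[
\|\eta(x)-\eta(x')\|\ge\frac1{2R}\qquad\text{whenever }x\notin D(y),\ x'\in D(y).
\]
Cover $X$ by finitely many open sets on which $\eta$ oscillates by less than $1/(2R)$. Almost every $D(y)$ is a union of some of them. Hence there are a partition $Y_1,\dots,Y_N$ into sets of positive measure and open and closed sets $D_i$ such that $D(y)=D_i$ for almost all $y\in Y_i$. The $D_i$ cover $X$, since $\supp m=X$.

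Now apply \eqref{eq:gap} to $c=-\sum_i\chi_{X\setminus D_i}(x)\chi_{B_i}(y)$, with compact sets $B_i\subset Y_i$ of positive measure. Let $\theta_i$ be the value of $\varphi$ at a typical point of $B_i$. Then $\theta_i\eta=f$ on $D_i$ and $\theta_i\eta\le f-1$ outside $D_i$. So the $D_i$ are the cells of Definition~\ref{def:reg}, and (R1) holds.

\emph{Step 2: finite dimension.} Replace each thin $Y_i$ by its atom. Split each thick $Y_i$ into a compact set and a remainder, both of positive measure. List the resulting pieces as $Z_1,\dots,Z_M$, so that the remainders are $Z_1,\dots,Z_{a_0}$. Let $E_a$ be the cell that belongs to $Z_a$, and let $r(x)=\min\{a:x\in E_a\}$. This function is locally constant. Define a compact operator
\[
A:(S^*)^M\to\bigoplus_aC(E_a),\qquad(A\xi)_a(x)=\ip{\xi_a-\xi_{r(x)}}{\eta(x)},
\]
and let $W$ be the closure of $\{A\xi:\xi_a=0\text{ for all }a\le a_0\}$. Every $w\in W$ has $w_a=0$ for $a\le a_0$, and $w_{r(x)}(x)=0$ for all $x$.

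We claim that $W$ lies in the range of $A$. Given $w\in W$, let $c=w_a-\|w\|$ on the compact sets $E_a\times Z_a$ with $a>a_0$, and $c=0$ elsewhere. This is a cost. If $w=A\xi$, then by \eqref{eq:max} every plan satisfies
\[
\sum_a\int_{E_a\times Z_a}w_a\dd\pi=\sum_a\ip{\xi_a}{\nu(Z_a)}-\int\ip{\xi_{r(x)}}{\eta(x)}\dd m .
\]
By approximation, the left side is independent of $\pi$ for every $w\in W$. So $\pi^0$ is optimal for $c$.

Take a solution for $c$ and apply Lemma~\ref{lem:slack} at a typical point of each $Z_a$. Absorbing the constant $\|w\|$ by means of $e$, we obtain $\xi_a\in S^*$ with $w_a=\Psi+\xi_a\eta$ on $E_a$. The choice $a=r(x)$ gives $\Psi(x)=-\ip{\xi_{r(x)}}{\eta(x)}$. Hence $w=A\xi$, as claimed.

Thus the Banach space $W$ is a countable union of compact sets, and so it is finite-dimensional. Let $a>a_0$ and $b\ne a$, and let $\xi$ have the single non-zero entry $\xi_a=\theta$. Then $(A\xi)_a-(A\xi)_b=\theta\eta$ on $E_a\cap E_b$. Since $\theta$ is arbitrary, $\eta(E_a\cap E_b)$ spans a finite-dimensional space. Taking the two pieces in different sets $Y_i$ proves (R2). Taking them in the same thick $Y_i$ proves the first part of (R3).

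\emph{Step 3: the polytopes.} Suppose the second part of (R3) fails for a thick $i$, and write $D=D_i$. By Lemma~\ref{lem:res}, we may assume that $\pi^0_y\ge\beta$ for $y\in Q\subset Y_i$, where $n(Q)>0$ and $\supp\beta=D$. Let $\Sigma_k$ be as in Corollary~\ref{cor:cover}, and let $k_j$ be the index it gives for $R=j$.

The sets $T_k=\{y\in Y_i:\zeta(y)\notin\Sigma_k\}$ have positive measure. They decrease to a null set, because $\supp\pi^0_y=D$ implies $\zeta(y)\in\ri\conv\eta(D)$. Take $B_j=T_{l_j}\setminus T_{l_{j+1}}$ for a rapidly increasing sequence $l_j\ge k_j$, and remove $T_{l_1}$ from $Q$. We obtain disjoint sets $Q,B_1,B_2,\dots$ of positive measure with
\begin{equation}\label{eq:budget}
\sum_jk_j\,n(B_j)\le\tfrac12n(Q),
\end{equation}
such that $(\zeta(y),\pi^0_y+k_j\beta)$ is not $j$-tame for $y\in B_j$.

By Lemma~\ref{lem:mult}, a function $w$ has no multiplier of norm at most $j$ exactly when $\max_{|\theta|\le j}\ell<\max\ell$. This is an open condition on $w$. Since $C(D)$ is separable, we can shrink $B_j$ so that one function $w_j$ with $\|w_j\|\le1$ has this property for all $y\in B_j$. Let $\theta(y)$ be its multiplier of least norm, and select an associated measure $q_y$ measurably. By Lusin's theorem, we can shrink $B_j$ again so that it is compact, still has positive measure, and $\theta(\cdot)$ is continuous on it.

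For $y\in B_j$ put
\[
w'_y=\max\{w_j,\theta(y)\eta\},\qquad a(y)=1+\|w'_y\|,\qquad\lambda_j=\min_{y\in B_j}\frac{|\theta(y)|}{a(y)}.
\]
By Lemma~\ref{lem:ehr} and part 1 of Lemma~\ref{lem:mult}, for every $\varepsilon>0$ we have $a(y)\le\varepsilon|\theta(y)|+C_\varepsilon$, with $C_\varepsilon$ independent of $j$. Since $|\theta(y)|>j$, it follows that $\lambda_j\to\infty$. Define
\[
c(x,y)=\lambda_j^{-1/2}\Big(\frac{w'_y(x)}{a(y)}-1\Big)\quad\text{on }D\times B_j,\qquad c=0\quad\text{elsewhere}.
\]
On each compact set $D\times B_j$ this function is continuous, with values in $[-2\lambda_j^{-1/2},0]$. Hence $c$ is a cost. Since $D$ is open and closed, the functions $c(\cdot,y)$ are equicontinuous.

We now exhibit an optimal plan. The signed measure $\Delta=\sum_j\int_{B_j}(q_y-\pi_y^0)\dd n$ has $\int\eta\dd\Delta=0$. Since $q_y\le\pi^0_y+k_j\beta$, \eqref{eq:budget} gives $\Delta\le\frac12n(Q)\beta$. So we obtain a plan $\pi$ by putting
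\[
\pi_y=q_y\ \text{ on }\bigcup_jB_j,\qquad\pi_y=\pi^0_y-\Delta/n(Q)\ \text{ on }Q,\qquad\pi_y=\pi^0_y\ \text{ elsewhere},
\]
and $\pi_y\ge\beta/2$ on $Q$. Every measure $q\ge0$ on $D$ with $\int\eta\dd q=\zeta(y)$ satisfies
\[
\int w_y'\dd q\ge\ip{\theta(y)}{\zeta(y)}=\int w'_y\dd q_y .
\]
By \eqref{eq:max}, $\pi$ is therefore optimal.

Let $(\Psi,\varphi)$ be a solution for $c$. Lemma~\ref{lem:slack}, at a typical $y_0\in Q$, gives $\Psi=-\varphi(y_0)\eta$ on $D$. So for almost all $y\in B_j$, the functional
\[
\theta'=a(y)\big(\lambda_j^{1/2}(\varphi(y)-\varphi(y_0))+e\big)
\]
satisfies $\theta'\eta\le w'_y$ on $D$, with equality $q_y$-almost everywhere. By part 2 of Lemma~\ref{lem:mult}, its restriction to $\spn\eta(D)$ has norm at least $|\theta(y)|$. Hence $\lambda_j\le C(\lambda_j^{1/2}\|\varphi\|+1)$ for all $j$, which contradicts $\lambda_j\to\infty$.
\end{proof}

\subsection{Related theorems}
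For finite $Y$ and finite-dimensional $S$, a solution exists when $\nu$ is in the relative interior of the set of measures dominated by $\mu$; see \cite{Wol} and \cite[Section 3.6]{Gov}. For general $Y$ and finite-dimensional $S$, Gover obtains continuous solutions for a weak* dense set of targets. Targets for which some cost has no solution are constructed in \cite{GW}. The finite-dimensional duality was also studied by Wang and Zhang \cite{WZ}.

The closest result is due to Carlier, Malamut and Sylvestre \cite{CMS}. They prove attainment for finitely many continuous conditional moment constraints, and for a class of weak costs that we do not treat, under a qualification of Slater type. In our setting it requires that for every small bounded $r:Y\to\ker e$ of mean zero, some coupling of $m$ and $n$ satisfies $\int\eta\dd\pi_y=\zeta(y)+r(y)$. This is equivalent to the strict domination of Section 3. In one direction take $r=\varepsilon(\zeta-b)$, where $b=\mu(X)$. In the other, add $\ip{G^{-1}r(y)}{\eta(x)-b}\,m\otimes n$ to a plan that dominates $\varepsilon\,m\otimes n$, where $G$ is the covariance of $\eta$. Their condition is thus the case of Definition~\ref{def:reg} with a single cell and a polytope in the relative interior. Theorem~\ref{thm:main} allows several cells, targets that reach the boundary, and infinite-dimensional $S$, and it proves necessity.

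In martingale transport, non-attainment goes back to \cite{BHP}. Attainment can be recovered by relaxing the dual problem \cite{BNT,DM} or, on the line, by restricting the cost \cite{BLO}.

Statement 3 of Theorem~\ref{thm:main} is an error bound of Hoffman's type \cite{Hof}. The equivalence $2\Leftrightarrow3$ is an instance of the known duality between such bounds and bounded multipliers \cite{BT}. Property (R1) is a form of the strict complementarity of Goldman and Tucker \cite{GT}. The new content of the theorem lies in $1\Rightarrow4\Rightarrow2$.

\section{Connected spaces}
Write $b=\mu(X)$ and $K=\conv\eta(X)$.

\subsection{Strict domination}
\begin{defn}
We say that $\mu$ \emph{strictly dominates} $\nu$ if some plan satisfies $\pi\ge\varepsilon\,m\otimes n$ with $\varepsilon>0$.
\end{defn}

Subtracting or adding a multiple of $m\otimes n$ shows that this is equivalent to $\mu\succ(1+\varepsilon)\nu-\varepsilon\,b\,n$ for some $\varepsilon>0$. In finite dimensions it can be tested by the theorem of Blackwell and Strassen \cite{Bla,Str}; see also \cite[Section 3.4]{Gov}. That theorem says that, when $e\zeta'\equiv1$, we have $\mu\succ\zeta'n$ if and only if $\int f(\eta)\dd m\ge\int f(\zeta')\dd n$ for all convex $f:S\to\R$. The compactness argument in the next lemma is close to that of \cite[Theorem 2.9]{CMS}.

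\begin{lem}\label{lem:strict}
Let $\dim S<\infty$. Suppose that
\begin{itemize}
\item[(a)] almost all values of $\zeta$ lie in a compact subset of $\ri K$, and
\item[(b)] in every solution for the zero cost, $\varphi$ is almost everywhere constant.
\end{itemize}
Then $\mu$ strictly dominates $\nu$.
\end{lem}
\begin{proof}
Suppose not, and put $\zeta_k=\zeta+(\zeta-b)/k$. There are convex $f_k$ with $\int f_k(\eta)\dd m<\int f_k(\zeta_k)\dd n$. For large $k$, almost all values of $\zeta_k$ lie in a fixed compact set $K'\subset\ri K$. Both $\eta$ and $\zeta_k$ have mean $b$. After subtracting an affine function and scaling, we may therefore assume that $f_k\ge0=f_k(b)$ and $\max_{K'}f_k=1$. Then $\int f_k(\eta)\dd m\le1$.

The points $\int\eta h\dd m$, where $h$ is a bounded probability density, form a dense convex subset of $K$. So they include all of $\ri K$. By Jensen's inequality, $(f_k)$ is pointwise bounded on $\ri K$, and a subsequence converges locally uniformly there to a convex function $f$. It is not affine, because it has the minimum $0$ at $b\in\ri K$ and $\max_{K'}f=1$.

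For $z\in K$ let $\bar f(z)=\sup_{0<t\le1}f((1-t)z+tb)$. This function is convex and lower semicontinuous, and it extends $f$. Since $f_k((1-t)z+tb)\le f_k(z)$, we have $\bar f\le\liminf f_k$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\int\bar f(\eta)\dd m\le\int f(\zeta)\dd n.
\end{equation}
Choose a bounded Borel $\varphi$ with $\ip{\varphi(y)}{\cdot}\le\bar f$ on $K$ and $\ip{\varphi}{\zeta}=f(\zeta)$ almost everywhere. By \eqref{eq:fatou}, $(-\sup_y\varphi(y)\eta,\varphi)$ is a solution for the zero cost. By (b), $\varphi$ is almost everywhere equal to some $\theta$. Then \eqref{eq:fatou} forces $\bar f(\eta)=\theta\eta$ almost everywhere. Jensen's inequality gives $f\le\theta$ on $\ri K$, so $f=\theta$ is affine. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:conn}
If $\dim S<\infty$ and $\mu$ strictly dominates $\nu$, then every cost has a solution. If $X$ is connected and $n$ is not a point mass, the converse holds.
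\end{thm}
\begin{proof}
A plan $\pi\ge\varepsilon\,m\otimes n$ has $\supp\pi_y=X$ and $\zeta(y)\in\varepsilon b+(1-\varepsilon)K$ for almost all $y$. This compact subset of $\ri K$ lies in a polytope inside $\ri K$. So Definition~\ref{def:reg} holds with $N=1$.

Conversely, assume regular domination. By connectedness, each $D_i$ equals $X$. So $\dim S<\infty$, by (R2) if $N\ge2$ and by (R3) if $N=1$. Regular polytopes lie in $\ri K$, and so do the values of $\zeta$ at the finitely many thin atoms, by (R1). This gives (a) of Lemma~\ref{lem:strict}. For the zero cost, Lemma~\ref{lem:slack} and (R1) give $\varphi(y)\eta=-\Psi$ on $X$ for almost all $y$, which is (b).
\end{proof}

\subsection{A dichotomy for continuous costs}
The following is the non-degeneracy assumption (ii) of \cite{GW}.

\begin{assumption}\label{ass:N}
$m\{\theta\eta=0\}=0$ for every non-zero $\theta\in S^*$.
\end{assumption}

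\begin{thm}\label{thm:dich}
Let $X$ be connected, let $n$ not be a point mass, and suppose Assumption~\ref{ass:N} holds. Then exactly one of the following occurs:
\begin{enumerate}
\item $\dim S<\infty$, $\mu$ strictly dominates $\nu$, and every cost has a solution.
\item The continuous costs that have a solution form a meagre subset of $C(X\times Y)$.
\end{enumerate}
\end{thm}
\begin{proof}
The two cases exclude each other by Baire's theorem. Suppose that 2 fails. Then for some $R>0$, the continuous costs having a solution with $\|\varphi\|\le R$ are dense in a closed ball, with centre $c_0$ and radius $r>0$. By \eqref{eq:weak} and continuity, $P(c)-\int c\dd\gamma\le R\err(\gamma)$ throughout this ball. By the minimax theorem, for every $\gamma\in\G$ there is $\pi\in\Pi$ with
\begin{equation}\label{eq:loc}
\int c_0\dd\pi+r\|\pi-\gamma\|\le\int c_0\dd\gamma+R\err(\gamma).
\end{equation}

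Let $\pi^0$ be optimal for $c_0$. Choose $\delta>0$ such that, for all $y$,
\[
|c_0(x,y)-c_0(x',y)|+R\|\eta(x)-\eta(x')\|\le r/200\qquad\text{whenever }d(x,x')<\delta.
\]
A \emph{swap} is a non-negative measure $\omega$ on the quadruples $((x,y),(x',y'))$ with $d(x,x')<\delta$, whose two marginals on $X\times Y$ have sum at most $\pi^0$. It defines
\[
\gamma_\omega=\pi^0+\int\big(\delta_{(x',y)}+\delta_{(x,y')}-\delta_{(x,y)}-\delta_{(x',y')}\big)\dd\omega\in\G .
\]
This measure dominates the sum of the images of $\omega$ under $(x',y)$ and $(x,y')$. By the choice of $\delta$, and then by \eqref{eq:loc},
\begin{equation}\label{eq:swap}
\int c_0\dd\gamma_\omega+R\err(\gamma_\omega)\le P(c_0)+\frac{r\|\omega\|}{100},\qquad\min_{\pi\in\Pi}\|\pi-\gamma_\omega\|\le\frac{\|\omega\|}{100}.
\end{equation}
We now verify the hypotheses of Lemma~\ref{lem:strict}. Case 1 then follows from Theorem~\ref{thm:conn}.

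\emph{Step 1: condition (b).} Let $s$ be the slack of a solution for the zero cost. No plan charges $\{s>0\}$. Let $\omega$ be the restriction of $\frac12\pi^0\otimes\pi^0$ to $\{d(x,x')<\delta,\ s(x',y)>0\}$. Then $\gamma_\omega\{s>0\}\ge\|\omega\|$, so \eqref{eq:swap} forces $\omega=0$.

Thus, for $\pi^0$-almost all $(x,y)$, the continuous function $s(\cdot,y)$ vanishes on the open ball of radius $\delta$ about $x$. These balls cover $X$. When two of them meet, Assumption~\ref{ass:N} shows that the corresponding values of $\varphi$ agree. By connectedness, $\varphi$ is almost everywhere constant.

\emph{Step 2: $\dim S<\infty$.} Fix a Borel set $B\subset Y$ with $0<n(B)<1$. The supports of $\pi^0(\cdot\times B)$ and $\pi^0(\cdot\times B^c)$ cover $X$, so they have a common point. Let $U$ be the open ball of radius $\delta/2$ about it. Let $\lambda$ be the average of the normalized restrictions of $\pi^0$ to $U\times B$ and $U\times B^c$. Its marginals $\alpha,\sigma$ satisfy $\alpha\ll m$ and $\sigma(B)=\frac12$. For small $t>0$, the measure $\omega=t\lambda\otimes\lambda$ is a swap, and $\gamma_\omega\ge\rho:=2t\,\alpha\otimes\sigma$.

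For $\gamma\in\G$, let $p_\gamma$ be the density of the absolutely continuous part of $\gamma$ with respect to $\rho$, and put
\[
\Lambda(\gamma)=\frac12\int(1-p_\gamma)_+^2\dd\rho=\sup_{g\in C(X\times Y,[0,1])}\Big\{\int\big(g-\tfrac12g^2\big)\dd\rho-\int g\dd\gamma\Big\}.
\]
The second formula shows that $\Lambda$ is weak* lower semicontinuous and $1$-Lipschitz in total variation. Let $\pi^1$ minimize $\Phi(\gamma)=\int c_0\dd\gamma+\frac r2\Lambda(\gamma)$ over $\Pi$. By \eqref{eq:loc}, for every $\gamma\in\G$ there is $\pi\in\Pi$ with
\begin{equation}\label{eq:Phi}
\Phi(\pi^1)\le\Phi(\pi)\le\Phi(\gamma)-\frac r2\|\pi-\gamma\|+R\err(\gamma).
\end{equation}
Take $\gamma=\gamma_\omega$, for which $\Lambda=0$. By \eqref{eq:swap} we get $\Lambda(\pi^1)\le t/50$. So the set $E=\{p_{\pi^1}\ge\frac12\}$ has $(\alpha\otimes\sigma)(E^c)\le2/25$. Consequently, the set
\[
A_{y,y'}=\{x:(x,y)\in E,\ (x,y')\in E\}
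\]
has positive $\alpha$-measure for a set of $(y,y')\in B\times B^c$ of positive $\sigma\otimes\sigma$-measure.

Put $\varepsilon=r/(4R)$. The unit ball of $S^*$ has a finite $\varepsilon$-net for the norm $\theta\mapsto\|\theta\eta\|$. Let $\Theta$ be its span. Suppose that $\gamma\in\G$ and that $\Theta$ annihilates all values of $\nu_\gamma-\nu$. For each plan $\pi$ and Borel set $B'$, the vector $(\nu_\gamma-\nu)(B')=\int_{X\times B'}\eta\dd(\gamma-\pi)$ then has norm at most $\varepsilon|\gamma-\pi|(X\times B')$. Hence $\err(\gamma)\le\varepsilon\|\gamma-\pi\|$, and \eqref{eq:Phi} gives
\begin{equation}\label{eq:sharp}
\Phi(\gamma)-\Phi(\pi^1)\ge\frac r4\min_{\pi\in\Pi}\|\pi-\gamma\|.
\end{equation}

Suppose that there is $\theta_*\in S^*\setminus\Theta$. When $A=A_{y,y'}$ has positive $\alpha$-measure, take the component of $\chi_A\,\theta_*\eta$ orthogonal in $L^2(\alpha)$ to $\{\chi_A\,\theta\eta:\theta\in\Theta\}$. It is non-zero by Assumption~\ref{ass:N}. Let $h_{y,y'}$ be this component, scaled to have essential supremum norm one. In the other cases put $h_{y,y'}=0$. The projection is given by an invertible Gram matrix, so it depends measurably on $(y,y')$. Define
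\[
\Delta=\int_B\int_{B^c}(h_{y,y'}\,\alpha)\otimes(\delta_y-\delta_{y'})\dd\sigma(y')\dd\sigma(y).
\]
This signed measure has first marginal zero, is carried by $E$, and has a bounded density with respect to $\rho$. Moreover, $\int_{X\times B'}\theta\eta\dd\Delta=0$ for all $\theta\in\Theta$ and all Borel $B'$, whereas $a=\int_{X\times B}\theta_*\eta\dd\Delta>0$.

For small $\tau>0$, the measures $\pi^1\pm\tau\Delta$ therefore belong to $\G$ and satisfy \eqref{eq:sharp}. Their distance from $\Pi$ is at least $\tau a/\|\theta_*\eta\|$. Adding the two inequalities,
\[
\Phi(\pi^1+\tau\Delta)+\Phi(\pi^1-\tau\Delta)-2\Phi(\pi^1)\ge\frac{r\,a\,\tau}{2\|\theta_*\eta\|}.
\]
The left side is $O(\tau^2)$, because $p\mapsto(1-p)_+^2$ has a Lipschitz derivative. This contradiction shows that $S^*=\Theta$.

\emph{Step 3: condition (a).} The essential range of $\zeta$ is a compact subset of $K$. Suppose that it meets the relative boundary of $K$. Then there is $\theta\ne0$ with $\theta\eta\ge0$ such that $B_\tau=\{\theta\zeta<\tau\}$ has positive measure for all $\tau>0$.

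Partition $X$, up to a null set, into finitely many Borel sets $X_l$ of positive measure and diameter less than $\delta$. By Assumption~\ref{ass:N}, there is $\tau_0>0$ such that $\theta\eta\ge\tau_0$ on at least half the measure of each $X_l$. The swap
\[
\omega=\sum_l\frac{\pi^0|_{X_l\times B_\tau}\otimes\pi^0|_{X_l\times Y}}{2\,m(X_l)}
\]
has mass $n(B_\tau)/2$, and $\gamma_\omega$ gives mass at least $\|\omega\|/2$ to $\{\theta\eta\ge\tau_0\}\times B_\tau$. By \eqref{eq:swap}, some plan $\pi$ gives this set mass at least $n(B_\tau)/8$. Then
\[
\tau\,n(B_\tau)\ge\int_{B_\tau}\theta\zeta\dd n=\int_{X\times B_\tau}\theta\eta\dd\pi\ge\frac{\tau_0}8\,n(B_\tau),
\]
which is false for $\tau<\tau_0/8$.
\end{proof}

\section{Applications and examples}

\subsection{Finite-dimensional measures}

\begin{cor}
Let $\dim S<\infty$ and $0<\varepsilon\le1$. For the target $(1-\varepsilon)\nu+\varepsilon\,b\,n$, every cost has a solution. So the targets for which all costs have solutions are dense, in total variation, among the measures dominated by $\mu$.
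\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:conn} with the plan $(1-\varepsilon)\pi+\varepsilon\,m\otimes n$, where $\pi\in\Pi$.
\end{proof}

Finiteness of $Y$ does not guarantee attainment, but finiteness of $X$ does.

\begin{cor}\label{cor:finiteX}
If $X$ is finite, then $\mu\succ\nu$ implies that $\mu$ regularly dominates $\nu$.
\end{cor}
\begin{proof}
Take $\pi^0$ as in \eqref{eq:max}, and partition $Y$ according to the value $D_i$ of $D(y)$. Properties (R2) and (R3) hold, because $\conv\eta(D_i)$ is itself a regular polytope. It remains to find $f$ and $\theta_i$ such that $f-\theta_i\eta$ vanishes on $D_i$ and is at least $1$ outside $D_i$.

If there are none, Farkas' lemma gives signed measures $h_i$ on $X$ with $\sum_ih_i=0$, $\int\eta\dd h_i=0$, $h_i\ge0$ outside $D_i$, and $\sum_ih_i(X\setminus D_i)>0$. Choose $Q_i\subset Y_i$ of positive measure on which the weights of $\pi^0_y$ on $D_i$ are bounded away from zero. For small $\tau>0$, adding $\tau h_i/n(Q_i)$ to $\pi^0_y$ on $Q_i$ gives a plan that contradicts \eqref{eq:max}.
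\end{proof}

\subsection{Martingale transport}
Let $m$ be a probability measure on $\R^d$ whose support $X$ is compact, connected and not contained in a hyperplane. Let $n$ be below $m$ in the convex order and not a point mass, and let $Y=\supp n$. With $\eta(x)=(1,x)$ and $\zeta(y)=(1,y)$, the plans are the martingale couplings with initial law $n$ and terminal law $m$.

By Theorem~\ref{thm:conn}, every cost has a bounded optimal subhedge if and only if the dilation of $n$ about its mean, by some factor larger than one, is still below $m$ in the convex order. If this fails and $m$ charges no hyperplane, then by Theorem~\ref{thm:dich} a generic continuous cost has no bounded optimal subhedge.

\subsection{Some more examples}

\begin{example}[Infinitely many goods]
Let $m$ be Lebesgue measure on $[0,1]$ and $\eta(x)=(x^k/k!)_{k\ge0}\in\ell^2$. Assumption~\ref{ass:N} holds by analyticity. So a generic continuous cost has no solution, for every dominated target that is not concentrated at one point.
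\end{example}

\begin{example}[The functionals $\theta_i$ are needed]
Let $u_1,u_2,u_3\in\R^2$ be the cube roots of unity, with indices modulo $3$. Let $X$ be the union of the disjoint segments $X_i=[u_i,2u_{i+1}]$, with $m$ the normalized length. Let $\eta(x)=(1,x)$, $Y=\{1,2,3\}$ and $\nu(\{i\})=\mu(X_i)$.

Among the three functions $x\mapsto(u_j+u_{j+1})\cdot x$, the one with $j=i$ is strictly the largest on $X_i$, except at its endpoints. So the only plan sends $X_i$ to $i$. Its conditional supports are open and closed.

Suppose that the $X_i$ were the cells of some $\theta_i$. The affine functions $g_i(x)=\ip{\theta_i-\theta_{i-1}}{(1,x)}$ would satisfy $g_i(u_i)>0>g_i(2u_i)$, and hence $g_i(0)>0$. This contradicts $\sum_ig_i=0$. By Remark~\ref{rem:finiteY}, some continuous cost has no solution.
\end{example}

\begin{example}[The polytopes are needed]
Let $X$ consist of the unit circle and an isolated point $p$. Put $\eta(x)=(1,x,0)\in\R^4$ on the circle and $\eta(p)=(0,0,0,1)$. Let $Y=\{0\}\cup\{1/k:k\ge2\}$, with $n$ carried by the points $1/k$ and charging each of them. Define $m$ and $\zeta$ through
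\[
\pi_{1/k}=(1-\tfrac1k)\delta_p+\tfrac1kq_k,
\]
where $q_k$ is a probability measure with full support on the circle whose barycentre $b_k$ satisfies $|b_k|\to1$.

The face $F(z)$ is open for every $z$ in the essential range of $\zeta$, including the limit point $\eta(p)$. However, each vertex $(a,v,1-a)$ of a regular polytope has $|v|<a$ or $a=0$. So $|v|\le\lambda a$ on the polytope for some $\lambda<1$, and it contains only finitely many of the points $\zeta(1/k)$. Thus (R3) fails, and some cost has no solution.
\end{example}

\begin{example}[$\varphi$ need not be continuous]\label{ex:jump}
Let $X=\{-1,0,1\}$, and let $Y=[-\frac12,\frac12]$ carry Lebesgue measure. Put $\eta(x)=(1,x)$, $\zeta(y)=(1,y)$ and $c(x,y)=|x|\,g(y)$, where $g(y)=\frac14-|y|$. Let $\pi_y$ have mean $y$ and be carried by $\{0,\operatorname{sgn}y\}$ if $|y|<\frac14$, and by $\{-1,1\}$ otherwise. Let $m$ be the first marginal of $\pi$. The plan is optimal, since each $\pi_y$ minimizes the cost among laws with mean $y$.

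A solution exists by Corollary~\ref{cor:finiteX}. By moving an affine function between $\Psi$ and $\varphi$, any solution can be normalized so that $\Psi(\pm1)=0$. Lemma~\ref{lem:slack} and admissibility give $\Psi(0)\le-g(y)$ for almost all $|y|>\frac14$, and $\Psi(0)\ge-g(y)$ for almost all $|y|<\frac14$. So $\Psi(0)=0$, and the second coordinate of $\varphi(y)$ is $g(y)\operatorname{sgn}y$ for almost all $|y|<\frac14$. Hence no solution is continuous. A similar effect is observed in another conditional moment problem in \cite{CR}.
\end{example}

\section{Conclusion}
Theorem~\ref{thm:main} adds an exact attainment statement to the duality theorem for vector measures: all costs have bounded dual solutions precisely when $\mu$ regularly dominates $\nu$. On connected spaces this reduces to finite dimension and strict domination (Theorem~\ref{thm:conn}), and under Assumption~\ref{ass:N} every failure is generic (Theorem~\ref{thm:dich}).

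Three matters are not settled here.
\begin{itemize}
\item We answer the question of \cite{GW} for all costs at once. We give no criterion for an individual cost when domination is not regular, and we do not treat unbounded potentials.
\item We do not know whether statement 1 of Theorem~\ref{thm:main} can always be restricted to continuous costs. It can when $Y$ is finite, and in the setting of Theorem~\ref{thm:dich}.
\item The duality in \cite{Gov} allows weakly continuous densities that depend on both variables, under a weaker normalization. Our proofs use a norm-continuous density $\eta(x)$ with $e\eta\equiv1$.
\end{itemize}

\end{document}
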